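# A FAMILY OF GIBBS MEASURES WHOSE PHASE TRANSITION CANNOT BE DETECTED

Claude

*Autonomous unpublished manuscript*

In every dimension $d\ge2$ we construct a finite state, finite range, translation invariant interaction, with an external field as its only parameter, for which no consistent test of phase transition from a single sample exists. In a perfect set of parameter values, those with exactly one Gibbs measure and those with several stationary Gibbs measures are both dense. For the same family, the set of stationary Gibbs measures cannot be estimated at any prescribed rate.

*AMS subject classifications.* Primary 60G60; secondary 60K35, 62M40, 82B26.

*Key words and phrases.* Gibbs measures, phase transition, consistent tests, probabilistic cellular automata.

**1. Introduction.** One large sample of a Markov random field says a great deal about the model. The interaction and its range can be estimated consistently, however many phases there are [Comets (1992), Csiszár and Talata (2006)]. So can the whole set $\mathscr G_s$ of stationary Gibbs measures, including the phases from which the sample was not drawn [Comets (1994)]. Comets (1997) estimated the large deviation rate functions, whose zeros describe $\mathscr G_s$, and suggested testing for phase transition on this basis.

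A convergent estimate of a set does not, however, decide whether the set is a single point. We show that no procedure decides this for all finite range interactions. The failure already occurs in a known one-parameter exponential family on $\mathbb Z^2$ without hard constraints. It occurs whether phase transition means several Gibbs measures or several stationary ones. The dimension is optimal, since finite range interactions on $\mathbb Z$ have a unique Gibbs measure.

The statistical part of the argument is a category argument of the kind used by Dembo and Peres (1994) for the problem, raised by Cover (1973), of testing whether a mean is rational. The real task is to find a finite range model whose phase diagram is as irregular as the set of rationals.

Irregular phase diagrams are known for interactions of infinite range [Israel (1979), Kucherenko, Quas and Wolf (2021)] and for quantum ground states [Bausch, Cubitt and Watson (2021)]. The work closest to ours concerns probabilistic cellular automata, whose space-time laws are finite range Gibbs measures [Goldstein, Kuik, Lebowitz and Maes (1989); see Miękisz and Taati (2025) for a recent use]. Gács (1986, 2001) constructed a nonergodic one-dimensional automaton with positive rates. Marsan, Sablik and Törmä (2025) derived from it an automaton with at least two transitions as the noise varies. Ergodicity concerns only boundary conditions imposed in the past. Uniqueness of the Gibbs measure requires control of those imposed in the future as well, and a large part of this paper is devoted to that.

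We borrow several ideas. The hierarchy of machines, each simulating a more reliable one, is that of Gács; see Durand, Romashchenko and Shen (2012) for self-referential constructions. Voting among redundant copies goes back to von Neumann (1956). Repeating a vote until one round is free of faults is a standard device in distributed agreement, a subject initiated by Pease, Shostak and Lamport (1980). Our hierarchy differs from that of Gács in having no persistent block structure, since such a structure would itself produce many Gibbs measures. It is made of short-lived computers placed at random by the noise. No result of these papers is used in the proofs.

Sections 2 and 3 contain the definitions and the results. Section 4 gives two general lemmas on Gibbs measures of automata. The model is built in Section 5 and analyzed under independent noise in Section 6. Coexistence is proved in Section 7 and uniqueness in Section 8.

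**2. Gibbs measures and tests.** Let $\mathscr X_0$ be a finite set, let $\mathscr X=\mathscr X_0^{\mathbb Z^d}$, and let $\theta_i$ be the shifts. An *interaction function* is a function $\phi:\mathscr X\to\mathbb R$ of finitely many coordinates. A probability on $\mathscr X$ is a *Gibbs measure* for $\phi$ if, for every finite $\Lambda$, its conditional law in $\Lambda$ given the outside is proportional to $\exp\sum_i\phi\circ\theta_i$. The sum runs over the terms involving $\Lambda$.

We consider families
$$\phi_\lambda(\eta)=\phi(\eta)+\lambda\chi(\eta_0),\qquad \chi:\mathscr X_0\to\{0,1\},\tag{2.1}$$
and write $\mathscr G(\lambda)$ and $\mathscr G_s(\lambda)$ for the sets of Gibbs measures and of stationary Gibbs measures. We use the following facts from Georgii (1988). Both sets are nonempty and compact. If $\lambda_i\to\lambda$ and $P_i\in\mathscr G(\lambda_i)$, the limit points of $(P_i)$ lie in $\mathscr G(\lambda)$. Every element of $\mathscr G_s(\lambda)$ is a mixture of ergodic ones.

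The condition $|\mathscr G|=1$ is strictly stronger than $|\mathscr G_s|=1$, as the planar Ising antiferromagnet at low temperature shows.

A *test* is a sequence of functions $\delta_n$ of the configuration in $[-n,n]^d$, with values in $[0,1]$, giving the probability of declaring a phase transition. We fix a metric for weak convergence and let $d_H$ be the associated Hausdorff distance.

**3. Main results.**

THEOREM 3.1. *Let $d\ge2$. There exist a family (2.1), an interval $I=[\lambda_0,\lambda_1]$ and a continuous function $\psi$ on $I$, with $\psi(\lambda_0)<\psi(\lambda_1)$, such that for $\lambda\in I$:*

(a) *if $\psi(\lambda)$ is a dyadic rational, then $|\mathscr G_s(\lambda)|>1$;*

(b) *otherwise $|\mathscr G(\lambda)|=1$.*

Thus the two meanings of phase transition coincide on $I$.

THEOREM 3.2. *The family of Theorem 3.1 has the following properties.*

(i) *The set $\{\lambda\in I:|\mathscr G(\lambda)|=1\}$ and its complement are both dense in some perfect subset of $I$. The former is not a countable union of closed sets.*

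(ii) *Suppose that $E_P\delta_n\to1$ for every ergodic Gibbs measure $P$ at every $\lambda\in I$ with phase transition. Then there are uncountably many $\lambda\in I$ for which $\mathscr G(\lambda)=\{P\}$ and $\limsup_nE_P\delta_n=1$.*

(iii) *Let $a_n>0$ tend to $0$. There is no estimator $\hat{\mathscr G}_n$, based on $[-n,n]^d$, such that $d_H(\hat{\mathscr G}_n,\mathscr G_s(\lambda))/a_n$ is bounded in probability under every ergodic Gibbs measure at every $\lambda\in I$.*

No uniformity in $\lambda$ is asked in (ii) or (iii), and the procedures need not be computable.

PROOF OF THEOREM 3.2 FROM THEOREM 3.1. For $\psi(\lambda_0)<v\le\psi(\lambda_1)$, let $\lambda(v)$ be the first point of $I$ at which $\psi=v$. This function is strictly increasing and left continuous. The closure $\Gamma$ of its range is therefore perfect, and both kinds of points are dense in it. The sets $\{\lambda:\operatorname{diam}\mathscr G(\lambda)\ge1/m\}$ are closed, so the uniqueness points form a dense $G_\delta$ in $\Gamma$. By Baire's theorem their complement is not a $G_\delta$. This proves (i).

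Let $V_m$ be the open set of $\lambda$ such that $\min_{P\in\mathscr G(\lambda)}E_P\delta_n>1-1/m$ for some $n\ge m$. Take a transition point $\lambda\in\Gamma$ and uniqueness points of $\Gamma$ tending to it. Along a subsequence, their Gibbs measures converge to some $P\in\mathscr G_s(\lambda)$. By ergodic decomposition $E_P\delta_n\to1$, so this subsequence is eventually in $V_m$. Thus $V_m$ is dense in $\Gamma$. The uniqueness points lying in every $V_m$ form a residual subset of $\Gamma$, which proves (ii).

An estimator as in (iii) would give the consistent test $\mathbf 1\{\operatorname{diam}\hat{\mathscr G}_n>\sqrt{a_n}\}$, contradicting (ii). □

REMARK 3.1. The state space and the range are very large, and the parameter is a field rather than the temperature. The theorems do not exclude consistent tests within special classes such as Ising ferromagnets.

**4. Gibbs measures of noisy automata.** From now on we work on $\mathbb Z^2$, whose second coordinate is called time. Put $B(y,r)=y+[-r,r]^2$.

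Let $\mathscr A$ be a finite alphabet, $W$ a finite subset of $\{(x,t):t\le-1,\ |x|\le|t|\}$, and $F:\mathscr A^W\times\{0,1\}\to\mathscr A$. A *noise* is a field $\xi_y=(b_y,e_y)\in\{0,1\}\times(\mathscr A\cup\{*\})$. Under the law $\mathbb P$ all these variables are independent, with $\mathbb P(b_y=1)=q=e^\lambda/(1+e^\lambda)$ and $\mathbb P(e_y=a)=\varepsilon/|\mathscr A|$ for $a\in\mathscr A$. Here $0<\varepsilon<1$. A *history* is a pair $(\sigma,\xi)$ such that, for all $y$,
$$\sigma_y=F(\sigma_{y+W},b_y)\ \text{ if }e_y=*,\qquad \sigma_y=e_y\ \text{ otherwise}.\tag{4.1}$$
In the second case we say that $y$ is *overwritten*. If the noise of a history is changed at finitely many sites, recomputing the symbols forward in time gives a new history.

Take $(\sigma_y,b_y)$ as the spin, $\chi=b$, and
$$\phi=\ln\bigl[(1-\varepsilon)\mathbf 1\{\sigma_0=F(\sigma_W,b_0)\}+\varepsilon/|\mathscr A|\bigr].$$
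Given a Gibbs measure, adjoin the $e_y$ independently, each conditioned on (4.1). We obtain a law $\mu$ on histories with the following property, which is immediate from the form of $\phi$.

(G) *Given the history outside a finite set $\Lambda$, the noise in $\Lambda$ has law $\mathbb P(\cdot\mid H)$. Here the symbols in $\Lambda$ are computed by (4.1), and $H$ is the event that (4.1) still holds outside $\Lambda$.*

Given $\xi$, call $y$ *$r$-determined* if all histories whose noise equals $\xi$ on $B(y,r)$ have the same symbol at $y$. Only the noise in the backward cone $\{z:|z_1-y_1|\le y_2-z_2\}$ matters here. We call the automaton *coalescent* if $\mathbb P(0\text{ is }r\text{-determined})\to1$ as $r\to\infty$. This is coupling from the past in the sense of Propp and Wilson (1996).

The first lemma exploits the one-dimensional boundary of a planar box, as do Martinelli, Olivieri and Schonmann (1994) in another setting.

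LEMMA 4.1. *Assume coalescence. If $E_M$ depends on the noise in $B(0,M)$ and $\mathbb P(E_M)$ decays exponentially in $M$, then $\mu(E_M)\to0$ for every Gibbs measure.*

PROOF. Apply (G) with $\Lambda=B(0,6M)$. Overwriting a boundary layer shows that $\mathbb P(H)\ge e^{-O(M)}$.

Let $R$ be the depth of $W$. Fix $\rho>0$, and choose $r$ so that a site is $r$-determined with probability at least $1-\rho$. Cut the times in $(M,2M]$ into bands of height $r+R$. The *top* of a band consists of the sites with $|x|\le4M$ in its last $R$ rows. Call the band *thin* if a proportion at most $2\rho$ of its top is not $r$-determined, and *sealed* if all of its top is $r$-determined. Bands are independent, and each fails to be thin with probability $O(1/M)$ by Chebyshev's inequality. Hence $\mathbb P(\text{no thin band}\mid H)\to0$, uniformly in the outside history.

In a thin band, take the sites of the last $R$ rows which lie in the forward cone of an undetermined site of the top. Overwrite them by their present symbols. No symbol changes, so $E_M$ and $H$ are preserved. The band becomes sealed, since the other sites of the top keep the noise in their backward cones. Only $O(\rho M)$ sites are changed. Counting preimages, we obtain
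$$\mathbb P(E_M\cap H\cap\text{thin})\le e^{\delta M}\,\mathbb P(E_M\cap H\cap\text{sealed}),$$
where $\delta\to0$ as $\rho\to0$.

A sealed band stops the influence of the noise in $B(0,M)$, so $H\cap\text{sealed}$ is independent of $E_M$. Summing over bands gives $\mathbb P(E_M\mid H)\le o(1)+Me^{\delta M}\mathbb P(E_M)$. It remains to take $\rho$ small. □

LEMMA 4.2. *Assume coalescence. Suppose that, under every Gibbs measure, almost surely each change of the noise at finitely many sites changes only finitely many symbols. Then the Gibbs measure is unique.*

PROOF. Let $\zeta,\zeta'$ be noise patterns on a finite set. Replacing $\zeta$ by $\zeta'$ and recomputing is injective, and almost surely changes finitely many coordinates. By (G) it multiplies the measure by $\mathbb P(\zeta')/\mathbb P(\zeta)$. Hence $\mu(\zeta)/\mathbb P(\zeta)\le\mu(\zeta')/\mathbb P(\zeta')$. By symmetry the noise has law $\mathbb P$, and by coalescence it determines the symbols. □

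**5. A hierarchy of machines.** We first describe the mechanism. Machine $j$ carries finite computers, called hosts, which are born with some density $p_j$. Together they run machine $j+1$. A birth in machine $j+1$ is caused by two hosts in special relative position, so that $\log_2p_j$ nearly follows the doubling map modulo 1. The hosts of machine $j$ pass one bit down from machine $j+1$ if they find $\log_2p_j$ close to an integer. Information then arrives from infinitely high levels exactly when the orbit ends at $0$.

*Scales.* Let $\gamma\le2^{-10}$ be a power of 2, to be fixed below, and let $j_0$ be a large odd integer. For $j\ge j_0$ put
$$X_j=2^{2^j},\quad T_j=2^{12j}X_j,\quad r_j=j^2T_j,\quad U_j=2^{j^2},$$
$$N_j=X_j/U_j,\quad s_j=X_j^{1/64},\quad K_j=X_j^{3\gamma},\quad m_j=K_j^3.$$
An omitted index is $j$. We write $\langle x,t\rangle=(xX,tT)$, also for sets, and call $x,t$ *scaled coordinates*. Note that $r/X=2^{O(j)}$, that $2^{O(j)}=U^{o(1)}$, and that $U=X^{o(1)}$. Also $(X_{j+1},T_{j+1})=\langle UN,2^{12}UN\rangle$. The inequalities below hold for all $j\ge j_0$ once $j_0$ is large.

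*Symbols.* A symbol of machine $j$ has a slot for a *left particle*, a slot for a *right particle*, and a bit called *paint*. A particle has an address $(i,\tau)$, consisting of an index and an age, and two registers of $O(\ln X)$ bits. The addresses are
$$0\le\tau\le100N,\ \ 0\le i\le\min(\tau,s)\quad\text{(left)},$$
$$100N<\tau\le200N,\ \ 0\le i<m\quad\text{(right)}.$$
The *root* of a particle at $y$ is $y-\langle i+|\tau-100N|-100N,\ \tau\rangle$. The particles with a given root form a *host*: a tape which moves first to the left and then to the right. A right particle of index 0 is a *head*.

The *first layer* of a symbol consists of the addresses and first registers. The *second layer* consists of the second registers and the paint. The alphabet $\mathscr A_j$ is the product of the two layers, each of which has a blank value. Thus $|\mathscr A_j|=X^{O(1)}$.

A particle at $y$ is *isolated* if no other particle of the same direction lies in $y+\langle[-\frac12,\frac12]^2\rangle$. Paint is isolated if no other paint lies in $y+\langle[-\frac18,\frac18]^2\rangle$.

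*The free rule.* The rule $F_j^0$ computes a symbol from earlier symbols as follows.

(R1) The parents of a left particle $(i,\tau)$ are the particles with the same root and the legal addresses $(i',\tau-1)$, $|i'-i|\le1$. A right particle $(i,\tau)$ has the single parent $(i,\tau-1)$. A particle of positive age appears if all its parents are present and isolated. If two particles claim one slot, neither appears.

(R2) A right particle copies the registers of its parent. Left particles update theirs from their parents, as cells of a cellular automaton performing the following task.

- At ages $10N$ to $90N$ the cell of index 0, located at $y$, stores an *item* for each isolated right particle in $y-\langle[0,2)\times[1,2)\rangle$. The item gives the relative position of that particle's root, its index, and one designated bit of each register.
- There are $O(1)$ new items per step. They move along the tape to the first free places.
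- The tape then runs the program given below. This leaves two *messages* of $m$ bits, one per layer, in the designated bits of the first $m$ cells. It also leaves a bit, the *flag*, in the second register of cell 0.

(R3) A site $y$ is *barred* if there is an isolated head at some $y-\langle a,b\rangle$ with $1\le b<2$ and $0<a-b\le2$. It is painted if it is not barred and $y-\langle0,1\rangle$ carries isolated paint or an isolated head with flag 1.

Thus paint moves vertically. A head moving along the scaled line $t-x=0$ bars the strip $-2\le t-x<0$, which removes all paint arriving from below. If its flag is 1, it lays fresh paint on a coset of $\langle\mathbb Z^2\rangle$ above the line.

Because of isolation, $F_j^0$ produces $O(1)$ nonblank symbols in each translate of $\langle[0,1)^2\rangle$, whatever its input. An undisturbed host with root $g$ receives the full messages of an undisturbed host with root $h$ whenever
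$$g-h=\langle x,t\rangle,\qquad |x|\le10N,\quad 40N\le t\le160N.\tag{5.1}$$
Indeed they cross at ages $100N+(x\mp t)/2+O(s)$. Their horizontal distance changes by 2 scaled units per step, so each index is read exactly once.

*Instructions.* An *instruction* of machine $j$ is "birth" or, if $j$ is even, "write $a$" with $a\in\mathscr A_j$. The full rule $F_j$ is the following. If writes are aimed at $y$, the least of their symbols is placed there. Otherwise $F_j^0$ is applied, and if a birth is aimed at $y$, the left slot receives a particle of address $(0,0)$ with empty registers.

In machine $j_0$, a birth is aimed at $y$ when $b_y=1$. Machine $j+1$ takes its instructions from a set of sites called *marks*. For each of its instructions $\iota$ and each *position number* $1\le u\le U$, fix a horizontal pattern $\Pi(\iota,u)$ with leftmost point $0$.

- For a birth, $\Pi(\iota,u)=\{0,\langle uX^{1/8},0\rangle\}$.
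- For a write, $\Pi(\iota,u)$ has $n_0$ points. Its gaps are $\langle lX^{1/8},0\rangle$, where the numbers $1\le l\le X^{1/8}$ encode $(\iota,u)$ as digits.

Here $n_0$ is a large absolute constant. Let $S=\langle[-X^{1/2},X^{1/2}]\times\{0\}\rangle$. If the marks in $h+S$ are exactly the points of $h+\Pi(\iota,u)$, they form a *word*. This word aims $\iota$ at the *target*
$$h+\langle uN,2uN\rangle+(0,T_{j+1}).\tag{5.2}$$
Distinct words are disjoint. Each instruction can be aimed at a given target from $U$ different positions, a freedom that will be essential in Section 8.

The value of $F_j$ at $y$ depends only on the symbols and marks in $y+W_j$, where $W_j=\langle[-5,5]\times[-3,-\frac12]\rangle$, and on $b_y$ if $j=j_0$.

*The program.* A *record at $y$* states either that $y$ is a mark, or that a given layer of machine $j+1$ has a given nonblank value at $y$. Messages are lists of records, with sites given relative to the root of the sender. Records about the second layer go in the second message, and the others in the first.

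A *node* is a pair of integers $(a,b)$ with $1\le b\le400U$ and $|a|\le(b-U)^+$. Each node other than $(0,1)$ has the predecessor $(a-\operatorname{sgn}a,b-1)$. The *committee* $(a,b)$ of $y$ is the square
$$y+\langle aN,50bN\rangle+\langle[0,N)^2\rangle .$$
For a given host, a committee of $y$ *supports* a record at $y$ if the record occurs in fully received messages from at least $U$ roots in that committee.

The *range* of the host with root $g$ is the set of $y$ such that $g-y=\langle x,t\rangle$ with $|x|\le6UN$ and $2^{10}UN\le t\le2^{14}UN$. The host *knows* a record at such a $y$ if the committee $(\lfloor x/N\rfloor,\lfloor t/50N\rfloor-1)$ of $y$ supports it. If several values of a layer are known at one site, the least is used. The host does three things.

(P1) If $g$ is in the committee $(0,1)$ of $y$, it lists "$y$ is a mark" provided it has stored an item with root $y$. It also lists the nonblank layers of $F_{j+1}$ at $y$, evaluated on the records it knows. Note that its range contains $y+W_{j+1}$.

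(P2) If $g$ is in another committee of $y$, it lists the records at $y$ supported by the predecessor committee.

(P3) It counts the number $\nu$ of roots in $g+\langle[0,N)\times[-50N,-49N)\rangle$ from which it has stored an item. Its *gate is open* if $\nu\ge1$ and $\log_2\nu$ is within $1/8$ of an integer. Its flag is 1 if the gate is open and the known records show paint in $g+[0,X_{j+1})\times[-2T_{j+1},-T_{j+1})$.

All committees consulted satisfy (5.1). A list which exceeds $m$ bits is replaced by the empty list, and so are both lists if items come from more than $K$ roots. The first message is computed in the first registers from first layer data alone. Hence the first layer evolves independently of the second.

This definition is not circular. For an arbitrary program text $w$, let $F_j^w$ be the rule whose tapes run $w$ on a fixed universal Turing machine, with input $(j,\gamma,w)$ and the stored items. One application of $F_j^w$ makes only one step of that machine. Its nonblank outputs can therefore be listed from its nonblank inputs and marks in time polynomial in their number, $\ln X_j$ and $|w|$. Now write a program which performs (P1)–(P3) with $F_{j+1}^w$, for the text $w$ found in its input, and take $w$ to be the text of this program. Its running time is polynomial in $K$, with an exponent independent of $\gamma$ and $j$. We fix $\gamma$ so small that time and space are at most $s$.

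*The model.* We apply Section 4 with $F=F_{j_0}$ and $\varepsilon=X_{j_0}^{-U_{j_0}}$. The interval $I$ is defined by
$$q=X_{j_0}^{-4+v},\qquad \gamma\le v\le2\gamma.\tag{5.3}$$

Each history has configurations $\sigma^j\in\mathscr A_j^{\mathbb Z^2}$ at all levels, starting from $\sigma^{j_0}=\sigma$. Read the messages of a root in $\sigma^j$ from its particles of age $100N+1$, if all are present and isolated. A record at $y$ is *valid* if it occurs in the messages of at least $U$ roots of the committee $(0,U)$ of $y$. The valid records define the marks and the configuration $\sigma^{j+1}$, with the least value in case of conflict and blank by default.

By induction, $\sigma^j_y$ is a function of $\sigma$ on $B(y,T_j/4)$. For $j>j_0$, the instructions aimed at $y$ are functions of the first layer of $\sigma$ on $B(y,2T_j)$.

**6. Estimates under independent noise.** The following properties of a site $y$ at level $j$ depend only on the noise $\xi$. In the first four, "history" means a history whose noise equals $\xi$ on $B(y,r)$.

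- $y$ is *potential* if some history has a birth at $y$. Let $p=p_j$ be the probability of this event.
- $y$ is an *error site* if in some history $\sigma^j$ violates the rule $F_j$ at $y$.
- $y$ is a *write site* if some history has a write aimed at $y$.
- $y$ is a *memory site* if two histories have the same $\sigma^j$ on $B(y,r)\cap\{t\le y_2-T/2\}$ but different $\sigma_y$, or if this happens for their first layers.
- $y$ is *double* if some history with noise $\xi$ on $B(y,3r)$ has births at $y$ and at another site of $B(y,2r)$.
- $y$ is *sure* if it is not double and every history with noise $\xi$ on $B(y,r)$ has a birth at $y$.

Error, write and memory sites are called *faults*. Define the symmetric sets
$$\mathcal N=\{\langle x,t\rangle:|t|\le300N,\ \min(|x+t|,|x-t|,|x-t\pm200N|)\le10s\}$$
and $\mathcal N^+=\mathcal N+B(0,10r)$. Then $|\mathcal N^+|=X^{3+1/64+o(1)}$. All sites within $20r$ of a particle with root $h$ lie in $h+\mathcal N$. So does the root of any particle of the same direction at such a site.

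A potential site $y$ is *suspect* if it is not sure, or if $y+\mathcal N$ contains a potential site at distance more than $2r$ from $y$.

Let $k=\lceil U^{1/4}\rceil$, and call any box $B(y,10r)$ a *spot*. A rectangle $Q$ with sides at most $100r_{j+1}$ is *tolerable* if:

(T1) each translate of $\langle[0,N)^2\rangle$ inside $Q$ contains at least $2U$ sure sites;

(T2) the potential sites of $Q$ can be covered by $X^{11\gamma/4}$ spots, and those in any one translate of $\mathcal N^+$ by $k$ spots;

(T3) its faults can be covered by $k$ spots and its suspect sites by $3k^2$ spots.

It is *clean* if in addition it has no fault, each of its potential sites is within $2r$ of a sure site, and no two of its sure sites differ by a vector of $\mathcal N$. The births in a clean rectangle occur exactly at the sure sites. A tolerable rectangle without faults or suspect sites is clean. Both properties pass to subrectangles and depend on the noise within distance $T_{j+1}$ of $Q$.

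In a given history, call a root *healthy* if a birth occurs there and all particles of its host are present, isolated and not on faults.

LEMMA 6.1. *Let $Q$ be tolerable, and consider histories with the given noise within distance $T_{j+1}$ of $Q$. The following hold in $Q$, at distance more than $30T_{j+1}$ from its boundary.*

(a) *$\sigma^{j+1}$ obeys $F_{j+1}$. Healthy roots are marks, and healthy hosts know exactly the valid records in their range.*

(b) *If $Q$ has no error or write site, every mark is a birth site of level $j$, and distinct marks are more than $20r$ apart.*

(c) *If $Q$ is clean, the marks are the sure sites. Two histories with the same $\sigma^{j+1}$ on $Q$ then have the same $\sigma$ at distance more than $50T_{j+1}$ from the boundary. The same is true of first layers.*

PROOF. Hosts have diameter less than $T_{j+1}$, and all committees of a site lie within $5T_{j+1}$ of it. The stated margins therefore cover all sites used below.

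(a) Call a root *active* if it has an isolated particle, and *forged* if it has one on a fault. Following parents backward, we see that an active root which is not forged is a birth site whose newborn particle is isolated. By induction on age, a birth site $h$ is healthy unless
$$h+\mathcal N\text{ contains a fault, a forged root or another birth site.}\tag{6.1}$$
Indeed, a particle which competes with one of its particles, or spoils its isolation, is on a fault, is newborn or has an active root.

A spot contains $2^{O(j)}$ isolated particles and $O(1)$ sure sites. Hence there are at most $k2^{O(j)}$ forged roots and at most $K$ active roots. By (T2), (T3) and (6.1), at most $k^22^{O(j)}<U/2$ active or sure sites fail to be healthy. Each committee thus contains at least $U$ healthy roots and fewer than $U$ other active roots.

We next check that the lists of healthy hosts fit in their messages. A supported record was sent by at least one healthy host. So any record listed or known by a healthy host was first listed, under (P1), by a healthy host. Marks listed in this way are active roots, so a healthy host knows at most $K$ marks and lists $O(K)$ records under (P1). Every list therefore has $O(K^2)$ records of $O(\ln X)$ bits, and fits.

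Fix a record at $y$. One of the disjoint committees $(0,b)$, $b<U$, contains no unhealthy active root. All healthy members of $(0,b+1)$ receive the same messages from it and take the same decision. This unanimity passes to all subsequent nodes, by the count of healthy and unhealthy members. Hence healthy hosts know the record if and only if it is valid.

It follows that the healthy members of the committee $(0,1)$ of $y$ all compute the correct value of $F_{j+1}$ at $y$, and their unanimity is preserved in turn. Likewise they all list $y$ as a mark if $y$ is healthy, and none does if $y$ is not active.

(b) A mark is the root of an isolated right particle. All ancestors of this particle are present and isolated. They include the newborn particle and the whole tape at ages up to $50N$. If two such roots were within $20r$, their tapes would overlap at age about $2s$, contradicting isolation.

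(c) By (6.1), the sure sites are healthy and no other root is active. So in both histories the same particles occupy the same sites. Every record is now decided unanimously from the committee $(0,1)$ on, and the decision is determined by the sure sites and $\sigma^{j+1}$. The messages therefore agree, and so do the tapes and flags computed from them.

Given the heads, the paint at $y$ depends only on the paint in $y-\langle0,1\rangle+\langle[-\frac18,\frac18]^2\rangle$. Each such backward step lowers the scaled value of $t-x$ by between $3/4$ and $5/4$. By (T1), the line of some head passes between $N$ and $4N$ scaled units below $y$ and extends $10N$ units on both sides. Every backward chain from $y$ meets its barred strip, where there is no paint. Thus the paint agrees too, and hence so does $\sigma^j$. As there is no memory site, $\sigma$ agrees. For first layers, use only the first messages and registers. □

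LEMMA 6.2. *For $\lambda\in I$ and $j\ge j_0$,*
$$\mathbb P(0\text{ is an error site})\le X^{-U^{1/5}},\qquad \mathbb P(0\text{ is a fault})\le X^{-100},\tag{6.2}$$
$$\mathbb P(0\text{ is double})\le X^{-1}p,\qquad \mathbb P(0\text{ is potential, not sure})\le X^{-1/4}p,\tag{6.3}$$
$$X^{-4+\gamma/2}\le p\le X^{-4+5\gamma/2},\tag{6.4}$$
$$\mathbb P(Q\text{ is not tolerable})\le X^{-k/6},\qquad \mathbb P(Q\text{ is not clean})\le X^{-1/5},\tag{6.5}$$
$$|p_{j+1}/(Up^2)-1|\le3X^{-1/4}.\tag{6.6}$$

PROOF. At level $j_0$ we have $p=q$, error sites are overwritten, and there are no write or memory sites. This gives (6.2)–(6.4). Assuming these at level $j$, we prove (6.5), (6.6), and (6.2)–(6.4) at level $j+1$. Note that $|Q|p\le X^{5\gamma/2+o(1)}$ and $|\mathcal N^+|p\le X^{-9/10}$.

*Tolerable and clean rectangles.* Two sites within $2r$ cannot both be sure. At larger distances they are both sure with probability at most $p^2$, and beyond $6r$ these events are independent. So the number of sure sites in a rectangle has variance at most twice its mean.

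In a square as in (T1), choose $4U$ rectangles of area $X^{4-o(1)}$, more than $6r$ apart. Independently, each lacks a sure site with probability at most $X^{-\gamma/3}$. Thus (T1) fails with probability at most $X^52^{4U}X^{-2U\gamma/3}$.

A set which cannot be covered by $n$ spots contains $n$ points more than $10r$ apart. Hence (T2) fails with probability at most $(e|Q|p/n)^n+X^{5-9k/10}$, where $n=X^{11\gamma/4}$. In the same way, $k$ spots cover the faults, and $k$ spots cover the potential sites which are not sure, except with probability $2X^{-k/5}$.

Consider pairs of potential sites, the first in $Q$, which differ by a vector of $\mathcal N$. The probability of finding $k$ such pairs with all $2k$ points more than $2r$ apart is at most $(|Q||\mathcal N|p^2)^k\le X^{-4k/5}$. Otherwise take a maximal family of such pairs. Every remaining suspect site lies in $y+\mathcal N^+$ for one of its fewer than $2k$ points $y$. Together with (T2) this gives (T3), and the first bound in (6.5).

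The expected number of faults and suspect sites in $Q$ is at most $X^{-1/4+3\gamma}$. This gives the second bound.

*Faults of level $j+1$.* Fix $y$ and let $Q=B(y,r_{j+1}/2)$. By Lemma 6.1(a), $y$ can be an error site only if $Q$ is not tolerable. Moreover $k/12\ge U_{j+1}^{1/5}$, so the first bound in (6.2) follows.

Writes exist at level $j+1$ only if there are none at level $j$. By Lemma 6.1(b), $y$ is then a write site with probability at most
$$X^{-k/6}+X^{5-U^{1/5}}+U|\mathscr A_{j+1}|p^{n_0}\le X^{-300},$$
by the choice of $n_0$.

Consider the $j$ rectangles
$$y+[-r_{j+1}/2,r_{j+1}/2]\times[-(200i+200)T_{j+1},-(200i+50)T_{j+1}],\qquad1\le i\le j.$$
If one of them is clean, $y$ is not a memory site. Indeed, Lemma 6.1(c) gives agreement of $\sigma$ on a band, and since influence travels at speed at most 1, agreement at $y$ follows. The rectangles are independent, so none is clean with probability at most $X^{-j/5}$. This proves (6.2).

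*Births of level $j+1$.* Let $O$ be the event that $Q$ is not tolerable or contains a fault. Then $\mathbb P(O)\le X^{-90}$. Let $h,h'$ be the two sites of the birth word with position number $u$ and target $y$. Let $B_u$ be the event that both are potential. Let $B'_u\subset B_u$ be the event that, in addition, one of them is double, or some potential site more than $2r$ from both lies in $(h+\mathcal N)\cup(h'+\mathcal N)\cup(h+S)$. By independence,
$$\mathbb P(B_u)=p^2,\qquad \mathbb P(B_u')\le X^{-4/5}p^2.$$
By Lemma 6.1(b), outside $O$ a birth at $y$ requires some $B_u$, and births at the corresponding $h$ and $h'$.

We claim that on $B_u\setminus(O\cup B_u')$, a birth at $h$ occurs in all histories with noise $\xi$ on $B(y,r_{j+1})$ or in none. A particle in $B(h,20r)\cap\{t<h_2-2r\}$ would descend from a birth in $h+\mathcal N$, more than $2r$ from $h$. So the first layer of $\sigma^j$ is blank there in all these histories. As there are no memory sites, the first layers of $\sigma$ agree on $B(h,19r)\cap\{t<h_2-2r\}$. They then agree on $B(h,r)$, which proves the claim. The same holds for $h'$.

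If both births occur, then $h,h'$ are healthy by (6.1), and they form a word by Lemma 6.1(a), (b). So, outside $O\cup\bigcup_uB_u'$, the birth at $y$ does not depend on the history, and it occurs if $h,h'$ are sure for some $u$. The latter events are independent for different $u$. With (6.3) at level $j$, this gives (6.6).

Outside $O$, a double site requires two disjoint birth words, hence four potential sites more than $20r$ apart. Its probability is therefore at most $X^{-90}+O(r_{j+1}^2)(Up^2)^2\le X^{-2}p_{j+1}$. The probability that $y$ is potential but not sure is then at most $X^{-1/2}p_{j+1}$. This is (6.3) at level $j+1$.

Finally put $a_j=\log_2p_j+j^2+2j+3$. By (6.6),
$$a_{j+1}=2a_j+O(X_j^{-1/4}).\tag{6.7}$$
So $2^{-j}a_j$ stays within $\gamma/4$ of the number $-4+v$ in (5.3), which gives (6.4). □

We can now define $\psi(\lambda)=\lim_j2^{-j}a_j$. Each $p_j$ is a polynomial in $q$ and the convergence is uniform, so $\psi$ is continuous. It is within $\gamma/4$ of $-4+v$, so $\psi(\lambda_0)<\psi(\lambda_1)$. By (6.7),
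$$\log_2p_j=2^j\psi+O(X_j^{-1/4})\pmod 1.\tag{6.8}$$

**7. Gates and coexistence.** Let $\pi_j(y)$ be the indicator that $\sigma^j$ has paint in $y+\langle[0,1)^2\rangle$. This is a local function of the spins.

LEMMA 7.1. *There is an event $E_j$, depending on the noise in $B(0,r_{j+1})$, with $\mathbb P(E_j)\ge1-X_j^{-\gamma/4}$, on which every history has the following properties.*

(a) *If $2^j\psi$ is at distance at least $1/4$ from $\mathbb Z$, then $\sigma^j$ is blank on $B(0,r_j)$.*

(b) *If $2^j\psi\in\mathbb Z$, then $\pi_j$ is constant on $B(0,r_j)$ and equals $\pi_{j+1}(y)$ for some $y\in B(0,r_{j+1})$.*

PROOF. Let $E_j$ be the event that:

- $B(0,r_{j+1}/2)$ is clean;
- there is no potential site in $\mathcal N^+$, nor any with scaled coordinates $|t|\le300N$ and $\min(|x|,|x-100N|)\le2s$;
- when $\langle[-400N,400N)^2\rangle$ is cut into squares of scaled side $2^{-10}N$, the number of sure sites in each is within one per cent of $p$ times its area.

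The probability bound follows from Lemma 6.2 and the variance estimate in its proof.

By the second condition, no host comes near the origin, and no line of a head ends in the scaled column $|x|\le s$ at scaled times $|t|\le5N$. By (T1), some head crosses this column less than $4N$ units below the origin. Let $g$ be the root of the last one. By (R3), $\sigma^j$ is blank on $B(0,2r)$ if the flag of $g$ is 0. If the flag is 1, the paint there fills a coset of $\langle\mathbb Z^2\rangle$.

The count $\nu$ made by $g$ is within two per cent of $pN^2XT$, and $N^2XT$ is a power of 2. By (6.8), the gate of $g$ is closed in case (a) and open in case (b). In the latter case its flag is $\pi_{j+1}(g-(0,2T_{j+1}))$, by Lemma 6.1(a). □

PROPOSITION 7.1. *If $\psi(\lambda)$ is not dyadic, the automaton is coalescent.*

PROOF. The distance from $2^j\psi$ to $\mathbb Z$ never vanishes, and it doubles as long as it is below $1/4$. So case (a) occurs for infinitely many $j$. For such $j$, the origin is $r_{j+1}$-determined on $E_j$ unless it is a memory site of level $j$. □

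We next show how to impose words. Fix a finite set $\Delta\subset\mathbb Z^2$. Let $J=j+1$ be even and large, so that level $J$ has writes and level $j$ has none. Put $\kappa=\lceil U^{1/8}\rceil$.

Cut the plane into square *cells* of side $20r_J$, with the origin at a corner. Let $c^+$ be the union of a cell $c$ and its eight neighbors, and let $Q_c$ be the $5r_J$-neighborhood of $c$.

A possible word of level $J$ is specified by its target, instruction and position number. It *belongs* to the cell containing its leftmost site. It is *central* if that site is more than $X^{7/4}$ from the boundary of the cell. Two words *conflict* if a site of one and a site of the other differ by a vector of $\mathcal N^+\cup S$.

In (5.2), a change of $u$ moves each of the scaled quantities $x$, $t$, $x+t$ and $x-t$ by at least $N$. This has the following consequence.

(M) *For a given target and instruction, only $O(1)$ position numbers give a word which is not central, and only $O(1)$ give a word which conflicts with a given word.*

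A family $A$ of words is *admissible* if they are central and free of conflicts, and at most $10\kappa$ belong to each cell. Let $\|A\|$ be the number of their sites, which we call *planted*. Let $\mathbb P_A$ be $\mathbb P$ conditioned on all planted sites being potential at level $j$. This event has probability $p^{\|A\|}$, and cells remain independent under $\mathbb P_A$.

Let $G(c,A)$ be the event that, however the noise is changed on $\Delta$, the following hold:

- $c$ contains no memory site of level $J$;
- in every history with the resulting noise on $c^+$, the configuration $\sigma^J$ obeys $F_J$ in $c$, and the words belonging to $c$ are exactly those of $A$ which belong to $c$.

This event depends only on the noise in $c^+$.

LEMMA 7.2. *For large even $J$ and admissible $A$, we have $\mathbb P_A(G(c,A))\ge1-X^{-1/6}$.*

PROOF. Only $O(\kappa)$ planted sites are relevant, so the conditioning multiplies probabilities by at most $X^{O(\kappa)}$. Hence $Q_c$ is tolerable except with probability $X^{-k/7}$. The event that a given site is a fault shares noise with at most one planted site, so it has probability at most $X^{-100}/p$. A planted site fails to be sure with probability at most $X^{-1/4}$.

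Call a site *remote* if it is more than $2r$ from all planted sites. By independence, the expected number in $Q_c$ of the following objects is at most $X^{-1/4+3\gamma}$:

- potential sites which are not sure and are more than $4r$ from all planted sites;
- pairs of potential sites more than $2r$ apart which differ by a vector of $\mathcal N\cup S$, one remote and the other remote or planted.

Suppose none of these exceptions occurs. Then each potential site is sure or within $2r$ of a sure planted site, and $Q_c$ is clean. By Lemma 6.1, the rule $F_J$ holds in $c$ and the marks are the sure sites. Two of these differ by a vector of $S$ only if they lie in the same word of $A$, so the words are the required ones. There is no memory site of level $J$ in $c$, by the argument used for (6.2).

Altogether the exceptions have probability at most $X^{-1/5}$. The noise on $\Delta$ is unaffected by the conditioning, because the words are central. Allowing changes on $\Delta$ therefore costs a factor depending only on $\Delta$ and $\mathbb P$. □

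PROPOSITION 7.2. *If $\psi(\lambda)$ is dyadic, then $|\mathscr G_s(\lambda)|>1$.*

PROOF. Fix $i$ such that $2^i\psi\in\mathbb Z$ and $\sum_{l\ge i}X_l^{-\gamma/4}<1/4$. Let $\beta\in\{0,1\}$, and let $J$ be large and even. In this proof scaled coordinates refer to level $J$. Put $\ell=2^{13J}$, so that $B(0,3r_J)\subset\langle[-\ell,\ell]^2\rangle$.

Let $A$ consist of one central word which writes, at $\langle-2\ell,-6\ell\rangle$, a head of age $100N_J+1$ with flag $\beta$. Run the automaton from blank symbols before time $-T_{J+2}$, with noise of law $\mathbb P_A$. Put $R=\langle[-10\ell,10\ell]^2\rangle$. With probability tending to 1:

- $G(c,A)$ holds for the $2^{O(J)}$ cells $c$ such that $c^+$ meets $R$;
- outside $R$, level $J$ has no potential site in $\mathcal N_J$ and no fault within $T_{J+1}$ of the origin.

The second event is unaffected by the conditioning. When both hold, the only particles of $\sigma^J$ in $R$ are those of the planted head. It passes below $B(0,3r_J)$, so $\pi_J=\beta$ on $B(0,2r_J)$.

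After time $-3r_J$ the noise has law $\mathbb P$ and is independent of the past. For $y\in B(0,r_J)$, apply the translates by $y$ of Lemma 7.1(b) at levels $i,\dots,J-1$. They show that $\pi_i(y)=\beta$ with probability at least $3/4-o(1)$.

In finite sets after time $-3r_J$, the spins have the conditional laws of a Gibbs measure. Average the translates of their law over $B(0,r_J)$, and let $J\to\infty$ along a subsequence. The limit $P^\beta$ belongs to $\mathscr G_s(\lambda)$ and satisfies $P^\beta(\pi_i(0)=\beta)\ge3/4$. Thus $P^0\ne P^1$. □

**8. Uniqueness.** A boundary condition in the future can force errors and instructions at a high level. We show that it cannot force where they come from. Errors can be replaced by writes, which are much more likely, and each word can be moved to many other positions.

PROPOSITION 8.1. *If $\psi(\lambda)$ is not dyadic, then $|\mathscr G(\lambda)|=1$.*

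PROOF. Fix a Gibbs measure, the associated law $\mu$ on histories, and a finite set $\Delta$. We keep the notation of Lemma 7.2. Distances between cells are counted in cells, and $C_n$ denotes the $n$-neighborhood of a set $C$ of cells.

Consider a history, with its family $A$ of words of level $J$. A cell $c$ is *broken* if $Q_c$ is not tolerable, or contains an error site of level $j$, or if more than $\kappa$ words belong to $c$. By Lemma 6.1, $F_J$ holds in unbroken cells. The sites of their words are potential and more than $20r$ from all other marks.

Order the words of unbroken cells by target, then instruction, then position number. Such a word is *misplaced* if it is not central or conflicts with an earlier one.

A cell is *bad* if it is within distance 2 of a broken cell or of a cell with a misplaced word. For any other cell $c$, the words belonging to $c^+$ form an admissible family $A_c$. We call $c$ *fragile*, and also count it as bad, if
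$$\mathbb P_{A_c}\bigl(G(c,A_c)\mid \xi\text{ on }V\bigr)<1-X^{-1/12}\tag{8.1}$$
for some union $V$ of cells of $c^+$. For a fixed admissible family, (8.1) has $\mathbb P_{A_c}$-probability at most $2^9X^{-1/12}$, by Lemma 7.2 and Markov's inequality. The remaining cells are *good*. Taking $V=c^+$ shows that $G(c,A)$ holds in a good cell.

A *cluster* is a connected component of bad cells, two cells being adjacent if their distance is at most 100. We shall prove that a given cell is bad with $\mu$-probability tending to 0 as $J\to\infty$, uniformly over cells.

*Step 1: clusters are finite.* If $c$ is bad, then one of the following occurs: some cell of $c^+$ is broken for one of the first two reasons; $G(c',\varnothing)$ fails for some cell $c'$ of $c^+$; or (8.1) holds for the empty family. These events depend on the noise within distance 2 of $c$, and have $\mathbb P$-probability $o(1)$. For large $J$, the $\mathbb P$-probability of a path of such cells from a given cell to distance $M$ therefore decays exponentially in $M$. By Proposition 7.1 and Lemma 4.1, all clusters are $\mu$-almost surely finite.

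Fix a finite set $C$ of cells, subsets $Z,Y\subset C$, and an integer $n\ge0$. Let $\Omega$ be the event that $C$ is a cluster, with broken cells $Z$, fragile cells $Y$ and $n$ misplaced words. We claim that
$$\mu(\Omega)\le e^{O(|C|)}\,U^{-(|Z|+|Y|+n)/2},\tag{8.2}$$
with a constant independent of $J$.

Put $D=C_{20}$. Condition on the history outside a box containing $C_{100}$, and on the noise outside $D$. By (G), the noise in $D$ has law $\mathbb P(\cdot\mid H)$. Let $\mathcal B$ be the set of values taken on $\Omega\cap H$ by the family of words belonging to $D\setminus Z$.

*Step 2: an upper bound.* For some absolute constant $\alpha>0$,
$$\mathbb P(\Omega\cap H)\le X^{-\alpha(\kappa|Z|+|Y|)}\sum_{B\in\mathcal B}p^{\|B\|}.\tag{8.3}$$
Indeed, the value $B$ requires its sites to be potential. This has probability $p^{\|B\|}$. It involves only the noise in $D$, since the words in $D\setminus C$ are central. Condition on this event.

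A cell of $Y$ then satisfies (8.1) with probability at most $2^9X^{-1/12}$. A cell of $Z$ is broken for one of the first two reasons with probability at most $X^{O(\kappa)-U^{1/5}}$. If it is broken only for the third, it has $\kappa$ words whose sites are potential and more than $20r$ from each other and from those of $B$. This has probability at most
$$\bigl[X^5U(p^2+|\mathscr A_J|p^{n_0})\bigr]^\kappa\le X^{-2\kappa}.$$
These events are independent for cells at mutual distance at least 5. Apply this to a fraction $1/25$ of $Z$, and separately to a fraction $1/25$ of $Y$. The geometric mean of the two bounds gives (8.3).

*Step 3: new families of words.* For each $B\in\mathcal B$, fix one history in $\Omega\cap H$ with this value, and call it the old history. Define $\sigma^*$ to be its configuration $\sigma^J$ outside $Z_1$. Inside $Z_1$, define $\sigma^*$ by induction on time, using $F_J$ and the instructions of $B$.

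Outside $Z_1$, the values of $F_J^0$ on $\sigma^*$ and on $\sigma^J$ can differ only in $Z_2\setminus Z_1$. At each site $y$ where they do, and at which no write is already aimed, add the instruction "write $\sigma^J_y$". Since $F_J^0$ has $2^{O(j)}$ nonblank values per cell, at most $2^{O(j)}|Z|$ instructions are added. Words belonging to $Z$ have their targets in $Z_1$. Hence $\sigma^*$ obeys $F_J$ throughout $C_{50}$, with the added instructions and those of the words outside $Z$.

Keep the words of $B$ which are not misplaced. One at a time, give position numbers to the $n$ misplaced words and to the added instructions. Choose them so that each new word is central and conflicts with no word kept or already placed. By (M) there are at least $U-O(\kappa)\ge U/2$ choices each time. The resulting family $B'$ is admissible and coincides with $B$ outside $C_3$. Moreover
$$p^{\|B\|}\le X^{2^{O(j)}|Z|}\,p^{\|B'\|}.$$

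Let $\mathcal B'$ be the set of all families so obtained. Each $B$ gives at least $(U/2)^n$ sequences of choices. Conversely, $B$ and the choices can be recovered from $B'$ by specifying:

- the added words, in at most $2^{O(\kappa|Z|)}$ ways;
- the moved words, in at most $\binom{O(\kappa|C|)}{n}\le e^{|C|}O(\kappa)^n$ ways;
- their former order among words with the same target and instruction, in $O(\kappa)^n$ ways;
- their former position numbers, taken in order, in $O(\kappa)^n$ ways by (M), since each was misplaced.

Therefore
$$\sum_{B\in\mathcal B}p^{\|B\|}\le e^{|C|}\bigl(2^{O(\kappa)}X^{2^{O(j)}}\bigr)^{|Z|}\Bigl(\frac{O(\kappa^3)}U\Bigr)^n\sum_{B'\in\mathcal B'}p^{\|B'\|}.\tag{8.4}$$

*Step 4: a lower bound.* We show that
$$\mathbb P(H)\ge2^{-|C_{21}|}\sum_{B'\in\mathcal B'}p^{\|B'\|}.\tag{8.5}$$
Fix $B'$ and an old history from which it arises. Let $A'$ consist of $B'$ and the old words belonging to $C_{100}\setminus D$. Sample the noise in $D$ from $\mathbb P_{B'}$.

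For $c\in C_{21}$, the event $G(c,A')$ fails with probability at most $X^{-1/12}$. For $c\in C_{19}$ this is Lemma 7.2. For the other cells it holds because they were good: use the negation of (8.1) with $V=c^+\setminus D$.

We apply the Lovász local lemma in the following form [Alon and Spencer (2016), Lemma 5.1.1]. If each of $L$ events has probability at most $2^{-25}$ and is independent of the collection of all but 24 of the others, then none occurs with probability at least $2^{-L}$. So, with probability at least $2^{-|C_{21}|}$, the event $G(c,A')$ holds for all $c\in C_{21}$. It also holds in $C_{100}\setminus C_{21}$, where the cells were good and the relevant noise is unchanged.

On this event, recompute the old history with the new noise. We claim that no symbol outside $C_{30}$ changes. Otherwise let $y$ be an earliest such site. It lies in $C_{31}$. By locality of the decoding, the new configuration of level $J$ agrees with the old one, and hence with $\sigma^*$, outside $C_{31}$ up to time $y_2-T_J/2$. Inside $C_{31}$ it obeys the same rule as $\sigma^*$, with the same instructions. By induction it equals $\sigma^*$ there too, up to that time. In particular, the old and new configurations of level $J$ agree on $B(y,r_J)\cap\{t\le y_2-T_J/2\}$. As $y$ is not a memory site, its symbol is unchanged, a contradiction.

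Thus $H$ holds, and the words belonging to $D$ are exactly those of $B'$. Different families $B'$ give disjoint events, which proves (8.5).

Since $2^{O(j)}=o(\kappa)$ and $\kappa^3=o(U^{1/2})$, the bounds (8.3)–(8.5) give (8.2).

*Step 5: conclusion.* On $\Omega$ we have $|C|\le25(|Z|+|Y|+n)$. For each size $|C|$, there are $e^{O(|C|)}$ choices of a connected set $C$ containing a given cell and of its subsets $Z,Y$. Summing (8.2), we find that a given cell is bad with probability tending to 0.

So, with probability tending to 1, all cells within distance 100 of the cell of the origin are good. Their events $G(c,A)$ allow any change of the noise on $\Delta$. Apply the argument of Step 4 with $C$ equal to the cell of the origin and $\sigma^*=\sigma^J$. It shows that such a change affects finitely many symbols.

This last event does not depend on $J$, so it has $\mu$-probability 1. Since $\Delta$ and the Gibbs measure were arbitrary, Lemma 4.2 applies. □

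PROOF OF THEOREM 3.1. For $d=2$, combine Propositions 7.2 and 8.1 with the properties of $\psi$ established in Section 6.

For $d>2$, use the same interaction function, so that parallel planes do not interact. Products of stationary planar Gibbs measures give (a). Under any Gibbs measure, the conditional law of one plane given the others is almost surely a planar Gibbs measure. In case (b) it is the unique one, so the measure is the product of its copies. □
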